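# Lexicographic α-robustness on Cartesian products of scenarios: an approximation scheme for the sorted regret vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic α-robustness compares, for every $k$, the $k$th largest cost or regret of a solution with the best attainable one. Existing algorithms read the scenarios one by one, which is not possible when each parameter varies in its own interval or finite set. We give a randomized polynomial-time approximation scheme for this case. Costs are linear, and the parameters are independent and uniformly distributed, either on intervals or on finite sets of bounded kurtosis. For fixed $\varepsilon$, the algorithm returns a list of solutions such that the sorted regret vector of any feasible solution is dominated by that of a listed one, once ranks are shifted by a fraction $\varepsilon$ of the scenarios. There is no error on the regret values. With the same shift, the robustness inequalities can then be met for the smallest $\alpha$ that admits a robust solution. The scheme applies to the vertex $p$-median problem on trees with uncertain node weights, to shortest paths in acyclic digraphs, to spanning trees and to assignments. Unless NP = RP, the list cannot be computed in time polynomial in $1/\varepsilon$.

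**Keywords.** Robustness, regret, interval uncertainty, $p$-median location problem, approximation scheme.

**Mathematics Subject Classification.** 90B50, 90B80, 90C27, 68W25.

## 1. Introduction

Kalaï, Aloulou, Vallin and Vanderpooten [12] proposed to judge a solution by all its costs, or all its regrets, sorted from worst to best. The solution is *lexicographic α-robust* if each entry of this vector is within $\alpha$ of the smallest value attainable at the same rank. They computed the robust 1-medians of a tree with $n$ nodes and $q$ scenarios in $O(nq^3)$ time, and asked about other combinatorial problems.

They also observed that the worst case is especially unrepresentative under interval uncertainty. Yet this is the model that their approach does not reach, since it needs a scenario set of polynomial size. Two possible weights per node already give $2^n$ scenarios. Sampling solves this difficulty when there are few solutions. When there are exponentially many, it produces an instance of a problem that is hard even to approximate (Proposition 5.1).

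We show that the product structure makes the problem tractable, provided that a small tolerance on *ranks* is accepted. Consider a problem with linear costs whose exact version is solvable in pseudo-polynomial time, in the sense of Definition 3.1. Let the scenario set be a product of finite sets of bounded kurtosis. Write $\hat L^k(x)$ for the $k$th largest regret of $x$, and $\alpha_{\min}$ for the least $\alpha$ admitting a robust solution. For every fixed $\varepsilon>0$ we find, in randomized polynomial time, a solution $y$ such that

$$
\hat L^{\,k+\lfloor\varepsilon q\rfloor}(y)\ \le\ \min_x \hat L^k(x)+\alpha_{\min}
\qquad (1\le k\le q-\lfloor\varepsilon q\rfloor). \tag{1.1}
$$

Neither the ideal values nor $\alpha_{\min}$ are inflated. The same holds for intervals with the uniform measure. More strongly, one list of polynomial size represents the sorted regret vectors of *all* feasible solutions. The optimal value in the definition of regret may even be replaced by any polynomial-time computable function of the scenario.

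Section 2 discusses earlier work and Section 3 sets up the model. The scheme is given in Section 4. Section 5 contains its applications and two hardness results, and Section 6 lists open questions. Two technical proofs are placed in the appendices.

## 2. Literature review

Lexicographic α-robustness has been studied for explicit finite scenario sets [12,13]. The same is true of the α-reliable minimax regret model of Daskin *et al.* [5], which minimizes one quantile of the regret. For explicit scenarios, ordered criteria such as the median cost are hard to approximate [16].

With interval data, the usual criterion is the maximal regret. The midpoint scenario gives a 2-approximation [15]. According to [23], the spanning tree version is hard to approximate within $1.0025$, and the assignment version below $4/3$ under the Unique Games Conjecture. Baak *et al.* [1] extended ordered weighted averages to intervals. For costs and concave distortions, they obtained constant-factor guarantees under the uniform measure.

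The closest results concern the probability that a sum of independent *costs* stays below a threshold. Li and Deshpande [17] and Li and Yuan [18] maximize it within $\varepsilon$ while relaxing the threshold by a factor $1+\varepsilon$. Like Papadimitriou and Yannakakis [20], they rely on the exact version of the problem. The relaxation was avoided by Daskalakis *et al.* [4] for a storage problem, and by De [6] and De *et al.* [7] for the knapsack problem. Several of these papers allow more general distributions than we do. Our fourth-moment condition is the hypercontractivity condition of [6].

These methods approximate the law of a sum of independent terms. A regret is the difference between such a sum and an optimal value that depends on all the parameters, and the law of the cost does not determine it (see Section 3.1). To our knowledge, no approximation scheme has been published for even one regret quantile of the problems treated here.

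Our proof borrows three ideas. Enumerating large coefficients and treating small ones together is used in [4,6]. Extracting a few relevant directions from a low-degree expansion comes from work on Gaussian data [8,9]. The fact that anti-concentration limits the number of linear functions fitting a constant fraction of the data underlies list-decodable regression [14,21]. What we add is a comparison lemma valid in the presence of an arbitrary correlated term, and a search over scales that removes all error on the values.

## 3. Definition of a tolerance on ranks

### 3.1. Product scenario sets

The feasible set is a nonempty set $X\subseteq X_1\times\dots\times X_n$, where each $X_j$ is an explicit list of integers. The scenario set is $S=S_1\times\dots\times S_n$, where each $S_j$ is an explicit list of rationals, and $q=|S|$. The input length is denoted by $N$.

Given a *benchmark* $Z:S\to\mathbb Q$ computable in polynomial time, the *loss* of $x$ in scenario $s$ is

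$$L^s(x)=s\cdot x-Z(s).$$

This is the cost if $Z=0$, and the regret if $Z(s)=\min_{y\in X}s\cdot y$.

Probabilities refer to a uniformly random $s\in S$, so they are proportions of scenarios. Let $m_j$ and $\sigma_j$ be the mean and standard deviation of $s_j$. When $\sigma_j>0$, put $\xi_j=(s_j-m_j)/\sigma_j$. For $\kappa\ge1$, we say that $S$ has *kurtosis at most $\kappa$* if $\mathbb E\,\xi_j^4\le\kappa$ for all such $j$. This holds if every list has at most $\kappa$ elements. For equally spaced values it holds with $\kappa=9/5$, whatever their number. Constant parameters are allowed.

**Definition 3.1.** A problem has property (EX) if, given functions $f_j:X_j\to\{-B,\dots,B\}$ and an integer $e$, one can solve

$$\min\Big\{m\cdot x:\ x\in X,\ \sum_j f_j(x_j)=e\Big\},$$

or detect infeasibility, in time polynomial in $N$ and $B$.

**Example.** Three routes have costs $s_1+2$, $s_2+2$ and $s_1+s_3$, with $s_1,s_2\in\{0,2\}$ and $s_3\in\{0,4\}$. The first two have the same sorted costs. Their sorted regrets are $(2,2,2,2,2,0,0,0)$ and $(4,2,2,2,0,0,0,0)$.

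### 3.2. Covers and lexicographic α-robust solutions

Write $L_x$ for the random variable $L^s(x)$. For $0\le\gamma<1$, define

$$F_x(t)=\Pr(L_x>t),\qquad Q_x(\gamma)=\min\{t:F_x(t)\le\gamma\},\qquad Q_*(\gamma)=\min_{x\in X}Q_x(\gamma).$$

If $\hat L^k(x)$ is the $k$th largest loss of $x$, then $Q_x(\gamma)=\hat L^{\lfloor\gamma q\rfloor+1}(x)$. Thus $Q_*$ is the ideal vector of [12], and the robust set of that paper is

$$A(\alpha)=\{x\in X:\ Q_x(\gamma)\le Q_*(\gamma)+\alpha\ \text{ for all }\gamma\}.$$

The number $\alpha_{\min}$ is the least $\alpha$ with $A(\alpha)\neq\varnothing$.

**Definition 3.2.** A set $Y\subseteq X$ is an *ε-cover* if, for every $x\in X$, some $y\in Y$ satisfies $F_y(t)\le F_x(t)+\varepsilon$ for all real $t$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], the empirical tail function of $r$ independent observations is uniformly within $\delta$ of the true one, except with probability $2e^{-2r\delta^2}$. The estimates in the next statement are therefore available by sampling.

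**Property 3.1.** *Let $\delta=\varepsilon/6$. Suppose we are given a $\delta$-cover $Y$ and, for each $y\in Y$, an empirical tail function uniformly within $\delta$ of $F_y$. Then we can select, in polynomial time, a solution $y\in Y$ such that*

$$Q_y(\gamma+\varepsilon)\le Q_*(\gamma)+\alpha_{\min}\qquad(0\le\gamma<1-\varepsilon). \tag{3.1}$$

*Proof.* Let $\tilde Q_y$ be the empirical quantiles and let $\tilde Q_*=\min_{y\in Y}\tilde Q_y$. If two tail functions satisfy $F\le F'+\delta$, their quantiles satisfy $Q(\gamma+\delta)\le Q'(\gamma)$. Hence

$$Q_*(\gamma+\delta)\le\tilde Q_*(\gamma),\qquad \tilde Q_*(\gamma+2\delta)\le Q_*(\gamma).$$

Let $y_0\in Y$ cover some $x\in A(\alpha_{\min})$. Then

$$\tilde Q_{y_0}(\gamma+3\delta)\le Q_x(\gamma+\delta)\le\tilde Q_*(\gamma)+\alpha_{\min}.$$

Select $y\in Y$ minimizing the maximum of the step function $\tilde Q_y(\gamma+3\delta)-\tilde Q_*(\gamma)$ on $[0,1-3\delta)$. This maximum is at most $\alpha_{\min}$, so

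$$Q_y(\gamma+6\delta)\le\tilde Q_y(\gamma+5\delta)\le\tilde Q_*(\gamma+2\delta)+\alpha_{\min}\le Q_*(\gamma)+\alpha_{\min}.\qquad\square$$

Taking $\gamma=(k-1)/q$ in (3.1) gives (1.1). It remains to construct a cover.

## 4. An approximation scheme on product scenario sets

### 4.1. Preliminaries

We assume $0<\varepsilon<1$ and that some $\sigma_j$ is positive, the other case being deterministic. Let $\sigma_{\min}$ be the least positive $\sigma_j$. The vector $\xi$, and all vectors paired with it, are indexed by the nonconstant parameters. The norm $\|\cdot\|$ is Euclidean. Put

$$W_x=L_x-m\cdot x.$$

The benchmark cancels in differences:

$$W_x-W_v=\sum_j\sigma_j(x_j-v_j)\xi_j. \tag{4.1}$$

We use Esseen's concentration inequality [10]. There is an absolute constant $c_0\ge1$ such that, for independent variables $Y_j$ with independent copies $Y_j'$, and any $w>0$,

$$\sup_t\Pr\Big(t\le\sum_jY_j\le t+w\Big)\le c_0\Big(\sum_j\mathbb E\min\{1,(Y_j-Y_j')^2/w^2\}\Big)^{-1/2}. \tag{4.2}$$

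Fix the following parameters:

$$\eta=\frac\varepsilon7,\qquad K=\Big\lceil\frac{1152\,c_0^2\kappa}{\eta^4}\Big\rceil,\qquad \rho=K+1,\qquad T=\frac{4\rho}\eta,$$

$$\tau=\frac{\eta}{8T^2},\qquad \zeta=\frac{\tau^2}{T^2},\qquad D=\Big\lceil\frac{4\rho^2}{\zeta}\Big\rceil,\qquad \beta=\frac{\zeta}{8\kappa T\rho^2}.$$

These numbers and their inverses are bounded by polynomials in $\kappa/\varepsilon$. We also use the ramp function

$$\psi(z)=\min\{1,\max\{0,z+\tfrac12\}\}.$$

### 4.2. Determination of a cover

#### 4.2.1. Principle and notations

A solution $x$ is *concentrated at scale $h$* if $\Pr(|W_x-t|\le h)>6\eta$ for some $t$. It is *near $v$ at scale $h$* if

$$\sum_j\min\{1,\sigma_j^2(x_j-v_j)^2/h^2\}\le K.$$

The algorithm rests on two facts. First, the solutions near a given $v$ have polynomially many representatives, whose laws agree with theirs at resolution $h$. This resolution is enough for any solution that is not concentrated at scale $h$. Second, all the concentrated solutions are near one of at most $1/\eta$ *centres* at scale $h/2$. We can therefore keep halving the scale without increasing the number of centres.

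Let $h_0\geq 1$ be the least power of two with $h_0^2\ge\sum_j\sigma_j^2(\max X_j-\min X_j)^2$. Any two solutions are near each other at this scale. Put $h_i=2^{-i}h_0$, and let $\ell$ be the first index with $h_\ell\le\sigma_{\min}$. The number $\ell$ is polynomial in $N$. Procedure Rep is described in Section 4.2.3.

**Algorithm COVER**

```
begin
  Y ← ∅;  V_0 ← {any feasible solution};
  for i ← 0 to ℓ do
    E ← ∅;  V_{i+1} ← ∅;
    repeat
      g ← indicator function of S \ E;
      R ← union of the lists Rep(v, h_i, g), v ∈ V_i;
      Y ← Y ∪ R;
      estimate within η, for all y ∈ R and all real t,
          Pr( |W_y − t| ≤ 2h_i and s ∉ E );
      if some estimate is at least 2η then
        choose one such pair (y, t);
        V_{i+1} ← V_{i+1} ∪ {y};
        E ← E ∪ { s : |W_y − t| ≤ 2h_i };
    until no estimate is at least 2η;
  return Y;
end
```

The set $E$ is stored through the pairs $(y,t)$, so membership is easy to test. The estimates are obtained by sampling the variable equal to $W_y$ outside $E$ and to $+\infty$ on $E$. Only windows with an endpoint at a sampled value need to be examined.

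#### 4.2.2. Comparison of two neighbouring solutions

Let $U:S\to\mathbb R$ and $g:S\to[0,1]$ be arbitrary. For a set $I$ of indices, put $\xi_I=\prod_{j\in I}\xi_j$ and $c_I(\theta)=\mathbb E[g\,e^{\mathrm i\theta U}\xi_I]$. Define positive semidefinite quadratic forms on real vectors $z$ by

$$M_\theta(z)=\sum_{|I|<D}\Big|\sum_{j\notin I}c_{I\cup\{j\}}(\theta)z_j\Big|^2,\qquad M(z)=\frac1{2T}\int_{-T}^TM_\theta(z)\,d\theta .$$

The functions $\xi_I$ are orthonormal, so Bessel's inequality gives $\sum_I|c_I(\theta)|^2\le1$. The trace of $M_\theta$ equals $\sum_{|I|\le D}|I|\,|c_I(\theta)|^2$. Consequently

$$\operatorname{tr}M\le D. \tag{4.3}$$

The number of significant eigenvalues of $M$ is thus bounded independently of $n$ and $U$. The next lemma shows that a linear form with small coefficients interacts with $U$ essentially through the corresponding directions alone. Its proof is in Appendix I.

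**Lemma 4.1.** *Suppose that $\|u\|,\|u'\|\le\rho$, that $\|u\|_\infty,\|u'\|_\infty\le\beta$, and that*

$$M(u-u')\le\zeta,\qquad \big|\,\|u\|^2-\|u'\|^2\big|\le\zeta .$$

*Then, for every real $t$,*

$$\big|\mathbb E[g\,\psi(U+u\cdot\xi-t)]-\mathbb E[g\,\psi(U+u'\cdot\xi-t)]\big|\le\eta .$$

#### 4.2.3. Determination of the representatives

**Lemma 4.2.** *Assume (EX). Let $v\in X$, let $h$ be one of the scales, and let $g:S\to\{0,1\}$ be computable in polynomial time. With failure probability at most $\omega$, and in time $N^{\mathrm{poly}(\kappa/\varepsilon)}\omega^{-O(1)}$, one can compute a list $\mathrm{Rep}(v,h,g)\subseteq X$ of size $N^{\mathrm{poly}(\kappa/\varepsilon)}$ with the following property. For every $x$ near $v$ at scale $h$, the list contains a solution $y$ such that:*

*(a) $m\cdot y\le m\cdot x+h$;*

*(b) $\big|\mathbb E[g\,\psi(W_y/h-t)]-\mathbb E[g\,\psi(W_x/h-t)]\big|\le\eta$ for all $t$;*

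*(c) if $h\le\sigma_{\min}$, then $L_y\le L_x$ in every scenario.*

*Proof.* **Large coordinates.** For $x$ near $v$, the set $H=\{j:\sigma_j|x_j-v_j|>\beta h\}$ has at most $K/\beta^2$ elements. We enumerate all possibilities for $H$ and for the values $(x_j)_{j\in H}$.

For one such choice, let $X'$ consist of the $y\in X$ that take these values on $H$ and satisfy $\sigma_j|y_j-v_j|\le\beta h$ elsewhere. For $y\in X'$, let $u_j(y)=\sigma_j(y_j-v_j)/h$ outside $H$ and $u_j(y)=0$ on $H$. By (4.1),

$$W_y/h=U+u(y)\cdot\xi,\qquad\text{where}\quad U=\frac1h\Big(W_v+\sum_{j\in H}(s_j-m_j)(x_j-v_j)\Big).$$

We have $\|u(y)\|_\infty\le\beta$ on $X'$. For the choice corresponding to $x$, we also have $x\in X'$ and $\|u(x)\|^2\le K$.

**Relevant directions.** Let $M$ be the form associated with $U$ and $g$. If $s,s'$ are independent scenarios, the $(j,k)$ entry of its matrix is

$$\sum_{|I|<D,\ j,k\notin I}\mathbb E\Big[g(s)g(s')\,\xi_{I\cup\{j\}}(s)\,\xi_{I\cup\{k\}}(s')\,\operatorname{sinc}\big(T(U(s)-U(s'))\big)\Big],$$

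where $\operatorname{sinc}z=(\sin z)/z$. There are at most $(n+1)^D$ terms, and each variable in brackets has second moment at most 1.

Put $\lambda=\zeta/(24\rho^2)$. By sampling and Chebyshev's inequality, we obtain within the stated time a symmetric matrix $\tilde M$ at distance at most $\lambda$ from $M$ in operator norm. Let $w_1,\dots,w_r$ be orthonormal eigenvectors of $\tilde M$ for all its eigenvalues above $2\lambda$. Then $M$ has at least $r$ eigenvalues above $\lambda$, so $r\le D/\lambda$ by (4.3). Moreover,

$$M(z)\le(D+\lambda)\sum_{k=1}^r(w_k\cdot z)^2+3\lambda\|z\|^2. \tag{4.4}$$

**Signatures.** Put $\nu=\lambda/D$. The *signature* of $y\in X'$ consists of the $r+1$ integers

$$\sum_j\big\lfloor n\,w_{kj}u_j(y)/\nu\big\rfloor\quad(1\le k\le r),\qquad \sum_j\big\lfloor n\,u_j(y)^2/\nu\big\rfloor .$$

Each summand depends on one coordinate of $y$ and has absolute value at most $b=\lceil n/\nu\rceil+1$. There are at most $(2nb+1)^{r+1}$ signatures.

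Membership in $X'$ is one more equation of the same kind, stating that no coordinate takes a forbidden value. On forbidden values we set the signature summands to zero. Writing numbers in base $2nb+1$ merges the $r+2$ equations into one. For each signature that occurs, (EX) therefore finds a solution of $X'$ with that signature and minimum $m\cdot y$. These solutions form the list.

Let $y$ be the solution found for the signature of $x$. Then $m\cdot y\le m\cdot x$, which gives (a). Equality of signatures implies

$$|w_k\cdot(u(y)-u(x))|\le2\nu\quad(1\le k\le r),\qquad\big|\,\|u(y)\|^2-\|u(x)\|^2\big|\le2\nu\le\zeta. \tag{4.5}$$

In particular, $\|u(y)\|\le\rho$. By (4.4),

$$M(u(y)-u(x))\le8\lambda+12\lambda\rho^2\le\zeta ,$$

so Lemma 4.1 gives (b). If $h\le\sigma_{\min}$, integrality of the coordinates and $\beta<1$ force $u=0$ on $X'$. Then $W_y=W_x$, and (c) follows from $m\cdot y\le m\cdot x$.

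Finite precision suffices. Exact arithmetic would give (4.5) with $\nu$ in place of $2\nu$, and an approximate diagonalization is close to an exact one of a nearby matrix, which may serve as $\tilde M$. The tests defining $H$ and $X'$ compare rationals after squaring. □

#### 4.2.4. Determination of the centres

**Lemma 4.3.** *Suppose that all calls to Rep and all estimates succeed. Then, in round $i$, the set $E$ is enlarged at most $1/\eta$ times. Moreover, every solution concentrated at scale $h_i$ is near some member of $V_{i+1}$ at scale $h_{i+1}$.*

*Proof.* Each enlargement increases $\Pr(E)$ by at least $\eta$, which proves the first assertion.

We prove the second by induction. Write $h=h_i$, and let $G=\{|W_x-t|\le h\}$ have probability greater than $6\eta$. The solution $x$ is near a member of $V_i$ at scale $h$. This is clear for $i=0$. For $i>0$ it follows from the induction hypothesis, since $x$ is also concentrated at scale $h_{i-1}$.

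Let $y$ represent $x$ in the last pass of the round. The function $\psi(z+\frac32)-\psi(z-\frac32)$ lies between the indicators of $[-1,1]$ and $[-2,2]$. Applying (b) twice, and then the stopping rule, we obtain

$$\Pr(G\setminus E)\le\Pr(|W_y-t|\le2h,\ s\notin E)+2\eta\le5\eta .$$

Hence $\Pr(G\cap E)>\eta$. The set $E$ is a union of at most $1/\eta$ events $\{|W_v-t'|\le2h\}$ with $v\in V_{i+1}$. One of them meets $G$ with probability at least $\eta^2$, and for it

$$\Pr\big(|W_x-W_v-(t-t')|\le3h\big)\ge\eta^2. \tag{4.6}$$

Put $a_j=\sigma_j(x_j-v_j)$ and let $\xi_j'$ be an independent copy of $\xi_j$. The variable $(\xi_j-\xi_j')^2$ has mean 2 and second moment at most $2\kappa+6\le8\kappa$. By the Paley–Zygmund inequality, it is at least 1 with probability at least $1/(8\kappa)$. Combining (4.1), (4.6) and (4.2) with $w=6h$ gives

$$\sum_j\min\{1,a_j^2/(6h)^2\}\le8\kappa c_0^2/\eta^4 .$$

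Replacing $6h$ by $h/2$ multiplies the left side by at most 144. The result is at most $K$, as required. □

#### 4.2.5. Correctness and complexity

**Theorem 4.1.** *Consider a problem with property (EX), a product scenario set of kurtosis at most $\kappa$, and any benchmark computable in polynomial time. In time $N^{\mathrm{poly}(\kappa/\varepsilon)}$, and with probability at least $0.99$, one can compute an ε-cover and a solution satisfying (3.1), hence (1.1).*

*Proof.* We abort COVER if a round attempts more than $1/\eta$ enlargements. The number of calls to Rep and of estimations is then bounded in advance by $N^{\mathrm{poly}(\kappa/\varepsilon)}$. We use fresh samples each time, and choose their sizes so that the total failure probability is at most $0.005$. This respects the time bound. Assume that no failure occurs. By Lemma 4.3, the algorithm is not aborted.

Let $x\in X$. Let $i\le\ell$ be the first index such that $x$ is not concentrated at scale $h_i$, and take $i=\ell$ if there is none. Put $h=h_i$. By Lemma 4.3, or by the choice of $h_0$, the solution $x$ is near a member of $V_i$ at scale $h$. The first pass of round $i$ uses $g=1$ and puts a representative $y$ of $x$ in $Y$.

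If $i=\ell$, property (c) gives $F_y\le F_x$. Otherwise, fix $t$ and put $t'=t-m\cdot x$. By (a) and (b),

$$
\begin{aligned}
F_y(t)&\le\Pr(W_y>t'-h)\le\mathbb E\,\psi\Big(\frac{W_y-t'}h+\frac32\Big)\\
&\le\mathbb E\,\psi\Big(\frac{W_x-t'}h+\frac32\Big)+\eta\le\Pr(W_x>t'-2h)+\eta .
\end{aligned}
$$

Since $x$ is not concentrated at scale $h$, the last expression is at most $\Pr(W_x>t')+7\eta=F_x(t)+\varepsilon$. Thus $Y$ is an ε-cover.

Running the algorithm with $\varepsilon/6$ and applying Property 3.1 gives both outputs. □

A cover also solves, within $\varepsilon$, the problem of minimizing the proportion of scenarios whose regret exceeds a given threshold. It yields a solution of the model of [5] whose regret bound is at most the optimal one, with reliability reduced by $\varepsilon$. Taking for $Z$ a multiple of the optimal value treats the relative-regret condition of [22]. In each case it suffices to compare the members of an $(\varepsilon/3)$-cover by sampling.

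### 4.3. Intervals and the worst ranks

The definitions of Section 3.2 apply unchanged to the uniform measure on a box.

**Corollary 4.1.** *Let $S$ be a product of rational intervals with the uniform measure, and let the loss be the cost or the regret. If (EX) holds and the deterministic problem is polynomial, the conclusions of Theorem 4.1 hold with running time $N^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof.* Divide each interval into $\Gamma$ equal cells and keep their midpoints. This preserves $m$ and gives kurtosis at most $9/5$.

The set $\{s:L^s(x)\le t\}$ is convex, so it meets each line parallel to an axis in an interval. Discretizing one coordinate therefore changes its probability by at most $1/\Gamma$. Altogether, every $F_x(t)$ changes by at most $n/\Gamma$.

Take $\delta=\varepsilon/6$ and $\Gamma=\lceil3n/\delta\rceil$. A $(\delta/3)$-cover for the grid is a $\delta$-cover for the box, and samples from the grid provide the estimates needed in Property 3.1. □

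**Remark 4.1.** A cover says nothing about the worst fraction $\varepsilon$ of the scenarios of $y$. Some protection can be added for regrets when (EX) holds, the deterministic problem is polynomial, and the $X_j$ and $S_j$ contain polynomially bounded integers.

Let $x^0$ be optimal at the centre of the smallest box containing $S$. For opposite corners $s,s'$ we have $L^s(x^0)\le L^s(x)+L^{s'}(x)$. By convexity, $\hat L^1(x^0)\le2\hat L^1(x)$, as in [15]. The function $\varphi(x)=\max_{s\in S}s\cdot(x-x^0)$ is separable with small integer values, and $\varphi(x)\le\hat L^1(x)$.

Apply Theorem 4.1 to each level set of $\varphi$, keeping the same benchmark. Each $x$ is then covered by a solution $y$ that also satisfies

$$\hat L^1(y)\le\varphi(y)+\hat L^1(x^0)\le3\hat L^1(x).$$

## 5. Application to the p-median and other combinatorial problems

### 5.1. Problems covered by the scheme

**Theorem 5.1.** *For costs and for regrets, the conclusions of Theorem 4.1 (finite products of kurtosis at most $\kappa$) and of Corollary 4.1 (uniform intervals) hold for:*

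1. *the vertex $p$-median problem on a tree with positive integer lengths and uncertain node weights, $p$ being part of the input;*
2. *the shortest path problem in an acyclic digraph;*
3. *the minimum spanning tree and assignment problems.*

*All numbers may be encoded in binary.*

*Proof.* In case 1, represent a set $P$ of $p$ nodes by the vector $x_j=d(v_j,P)$. Then $X_j=\{d(v_j,v):v\text{ a node}\}$, and the cost is $s\cdot x$, where $s_j$ is the weight of $v_j$. A vector $x\in\prod_jX_j$ is the distance vector of its set of zeros if and only if:

- $|x_i-x_j|\le d(v_i,v_j)$ on every edge;
- every $v_j$ with $x_j>0$ has a neighbour $v_i$ with $x_j=x_i+d(v_i,v_j)$.

Necessity is clear. Conversely, the second condition produces a path of length $x_j$ from $v_j$ to a zero, and the first excludes a shorter one.

Root the tree and attach the children of each node one at a time. A state records the value at the current root, whether that root already satisfies the second condition, the number of zeros, and the partial sum of the $f_j$. For each state we keep the least partial value of $m\cdot x$. When attaching a child, we check the first condition on its edge and the second condition for the child, which may now use its parent. At the end we check the second condition at the root and require $p$ zeros and total sum $e$. The number of states is polynomial in $N$ and $B$, which proves (EX). The same recursion solves the deterministic problem.

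In case 2, (EX) follows by dynamic programming in topological order, with the partial sum of $f_j(1)-f_j(0)$ as state.

In case 3, the known exact algorithms [2,3] do not minimize an additional objective encoded in binary. Appendix II shows how to do without this feature. □

### 5.2. Limits of the scheme

The product structure cannot be replaced by an explicit list of scenarios.

**Proposition 5.1.** *Fix $\varepsilon<1/8$. Unless NP = RP, no randomized polynomial algorithm computes an ε-cover for regrets of paths in acyclic digraphs when $S$ is an arbitrary explicit list.*

*Proof.* We use a reduction of the type found in [16]. Given a formula with three distinct variables per clause, form a chain with two parallel arcs per variable. The scenario of a clause gives cost 1 to the three arcs falsifying its literals, and cost 0 to all others. A path has regret above 2 exactly on the clauses that it falsifies. For a satisfiable formula, a cover thus contains an assignment satisfying a fraction $1-\varepsilon>7/8$ of the clauses. Finding one is NP-hard [11]. □

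Nor can the scheme be made fully polynomial.

**Proposition 5.2.** *Unless NP = RP, no randomized algorithm computes an ε-cover in time polynomial in $N$ and $1/\varepsilon$, even for regrets of paths in acyclic digraphs with equally spaced lists $S_j$.*

*Proof.* Take an instance of MAX-CUT with an even number $n\ge4$ of vertices. Build a chain of $n$ stages. Stage $i$ has two parallel branches $(i,0)$ and $(i,1)$ of three arcs each. The middle arc of a branch has cost in $\{0,1\}$, and the other two cost 0. Join the origin to the chain, and the chain to the destination, by arcs of cost $n$.

Put $\Gamma=32n^6$. For each edge $ij$ and each $b\in\{0,1\}$, add a node with arcs of cost 0 to the tails of the middle arcs of $(i,b)$ and $(j,b)$. Join the origin to this node by an *entry* arc with cost in $10n\cdot\{0,\dots,\Gamma-1\}$. There are $c\le n^2$ entries. Join the heads of all middle arcs, at cost 0, to one more node, and join that node to the destination by an *exit* arc with cost in $\{0,10n\}$.

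Call an entry or exit *open* when it costs 0. Say that a path *fails* when its regret exceeds $5n/2-1$.

The optimal value is always at most $3n$. A path using an entry or the exit therefore fails with probability at least $1/2$. The other paths correspond to cuts $x\in\{0,1\}^n$. Such a path costs $2n+\Sigma$, where $\Sigma$ is binomial with parameters $n$ and $1/2$. It can fail only if the exit and some entry are open, since otherwise the optimal value is at least $n$. Its failure probability is thus at most $c/\Gamma<1/4$.

Suppose that the exit and exactly one entry are open. The optimal value is then the smaller cost of the two middle arcs attached to this entry. The path fails exactly when $\Sigma\ge n/2$, except if $\Sigma=n/2$ and both arcs cost 1. Given $\Sigma=n/2$, both arcs cost 1 with probability $\frac14$ if the path uses at most one of them, and with probability $\frac14-\frac1{4(n-1)}$ if it uses both.

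Hence, if $k(x)$ is the number of uncut edges, the failure probability has the form $f_0+\mu\,k(x)+e(x)$. Here $f_0$ does not depend on $x$, and

$$\mu=\frac1{2\Gamma}\Big(1-\frac1\Gamma\Big)^{c-1}\frac{\Pr(\Sigma=n/2)}{4(n-1)}\ge\frac1{16\Gamma n^2}.$$

The term $e(x)$ accounts for two or more open entries, so $0\le e(x)\le c^2/(2\Gamma^2)\le\mu/4$.

With $\varepsilon=1/(64\Gamma n^2)\le\mu/4$, any path that covers a maximum cut is itself a maximum cut. Both $N$ and $1/\varepsilon$ are polynomial in $n$. □

## 6. Conclusions and perspectives

Lexicographic α-robustness does not require a short list of scenarios. For the problems of Theorem 5.1, with uniform intervals or products of bounded kurtosis, any fixed tolerance on ranks makes it solvable in randomized polynomial time without increasing $\alpha$. This includes spanning trees and assignments, for which the maximal regret is hard to approximate. The result is one of complexity theory: the exponent of the running time is far too large for direct use.

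Three questions remain open. The first is whether the bound on the kurtosis can be removed, so as to allow rare and very large parameter values. The second is how efficiently the shift $\varepsilon q$ can be replaced by a shift $\varepsilon k$ at rank $k$, which would give more weight to the worst scenarios. The third concerns shortest paths in general digraphs, where the exact problem is NP-hard.

## Appendix I

*Proof of Lemma 4.1.* Put

$$\Phi_u(\theta)=\mathbb E\big[g\,e^{\mathrm i\theta(U+u\cdot\xi)}\big],\qquad \Delta(\theta)=|\Phi_u(\theta)-\Phi_{u'}(\theta)| .$$

We first show that the average of $\Delta$ over $[-T,T]$ is at most $4\tau$.

**Step 1: a multilinear approximation.** Fix $|\theta|\le T$. Let $a=\theta u$ and $a_I=\prod_{j\in I}a_j$, and set

$$P_a=e^{-\|a\|^2/2}\prod_j(1+\mathrm ia_j\xi_j)=e^{-\|a\|^2/2}\sum_I\mathrm i^{|I|}a_I\xi_I .$$

Then $\mathbb E|P_a|^2\le1$. By independence, $\mathbb E[e^{\mathrm ia\cdot\xi}\overline{P_a}]=\prod_j\omega_j$, where

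$$\omega_j=e^{-a_j^2/2}\,\mathbb E\big[e^{\mathrm ia_j\xi_j}(1-\mathrm ia_j\xi_j)\big],\qquad|\omega_j|\le1 .$$

The derivative of $e^{\mathrm iz}(1-\mathrm iz)$ is $ze^{\mathrm iz}$. For real $z$ we therefore have

$$\big|e^{\mathrm iz}(1-\mathrm iz)-1-z^2/2\big|\le|z|^3/3 .$$

We also have

$$0\le1-e^{-z^2/2}(1+z^2/2)\le\min\{z^2/2,\ z^4/8\}\le|z|^3/4 .$$

Since $\mathbb E|\xi_j|^3\le\kappa$, these bounds give $|\omega_j-1|\le\kappa|a_j|^3$. Consequently

$$\mathbb E|e^{\mathrm ia\cdot\xi}-P_a|^2\le2\Big|1-\prod_j\omega_j\Big|\le2\kappa\sum_j|a_j|^3\le2\kappa T^3\beta\rho^2=\frac{\tau^2}4 .$$

The terms of $P_a$ with $|I|>D$ have total squared norm at most

$$e^{-\|a\|^2}\sum_{k>D}\frac{\|a\|^{2k}}{k!}\le\frac{\|a\|^2}D\le\frac{\tau^2}4,$$

by Markov's inequality for a Poisson variable. Define

$$\Psi(a)=\sum_{|I|\le D}\mathrm i^{|I|}c_I(\theta)\,a_I .$$

Since $|g\,e^{\mathrm i\theta U}|\le1$, the Cauchy–Schwarz inequality gives

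$$\big|\Phi_u(\theta)-e^{-\|a\|^2/2}\Psi(a)\big|\le\tau. \tag{I.1}$$

The same holds for $u'$ and $a'=\theta u'$.

**Step 2: variation of the polynomial.** By symmetry, assume $\|a'\|\le\|a\|$. For any real vector $b$ we have $\sum_Ib_I^2\le e^{\|b\|^2}$, and hence $|\Psi(b)|\le e^{\|b\|^2/2}$. The derivative of $\Psi$ at $b$ in direction $z$ is

$$\sum_{|I|<D}\mathrm i^{|I|+1}b_I\sum_{j\notin I}c_{I\cup\{j\}}(\theta)z_j ,$$

and its modulus is at most $e^{\|b\|^2/2}M_\theta(z)^{1/2}$. On the segment from $a'$ to $a$ we have $\|b\|\le\|a\|$, so

$$e^{-\|a\|^2/2}\,|\Psi(a)-\Psi(a')|\le T\,M_\theta(u-u')^{1/2}.$$

In addition,

$$\big(e^{-\|a'\|^2/2}-e^{-\|a\|^2/2}\big)\,|\Psi(a')|\le\frac{\|a\|^2-\|a'\|^2}2\le\frac{T^2\zeta}2\le\tau .$$

Together with (I.1), this yields $\Delta(\theta)\le3\tau+T\,M_\theta(u-u')^{1/2}$. By Jensen's inequality,

$$\frac1{2T}\int_{-T}^T\Delta(\theta)\,d\theta\le3\tau+T\sqrt\zeta=4\tau. \tag{I.2}$$

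**Step 3: inversion.** The ramp $\psi$ is the distribution function of the uniform law on $[-\frac12,\frac12]$. The inversion formula gives the absolutely convergent integral

$$\psi(z)-\psi(z')=\frac1{2\pi}\int_{\mathbb R}\operatorname{sinc}(\theta/2)\,\frac{e^{\mathrm i\theta z}-e^{\mathrm i\theta z'}}{\mathrm i\theta}\,d\theta .$$

For every $t$, the difference in the lemma is therefore at most

$$\frac1{2\pi}\int_{\mathbb R}\min\Big\{\frac1{|\theta|},\frac2{\theta^2}\Big\}\,\Delta(\theta)\,d\theta .$$

We split this expression into three ranges.

- For $|\theta|\le1/T$, we use $\Delta(\theta)\le|\theta|\,\|u-u'\|\le2\rho|\theta|$. The contribution is at most $2\rho/(\pi T)$.
- For $|\theta|\ge T$, we use $\Delta\le2$. The contribution is at most $4/(\pi T)$.
- In the remaining range, we use $1/|\theta|\le T$ and (I.2). The contribution is at most $4T^2\tau/\pi$.

The total is at most $2\rho/T+4T^2\tau=\eta$. □

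## Appendix II

*Proof of Theorem 5.1, case 3.* Here $X_j=\{0,1\}$. A spanning tree of prescribed integer weight can be found in pseudo-polynomial time if one exists [2]. The same holds, with randomization, for a perfect matching in a bipartite graph [3]. We modify the only step of Lemma 4.2 that needs more, namely the minimization of $m\cdot y$ for each signature.

The class $X'$ is obtained by imposing some edges and forbidding others. After contraction and deletion, it is again a family of spanning trees or of perfect matchings. On $X'$, the function

$$c(y)=m\cdot y+h\|u(y)\|^2$$

is affine with rational coefficients. If $X'\ne\varnothing$, compute a minimizer $y^\circ$ of $c$ and add it to the list. When $h\le\sigma_{\min}$ we have $u=0$ on $X'$, so $y^\circ$ satisfies (a), (b) and (c).

Next, write the excess $c(y)-c(y^\circ)$ as a sum of fixed nonnegative coefficients multiplied by nonnegative integers depending on $y$.

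- For matchings, the coefficients are the reduced costs given by an optimal dual solution, and the integers are the $y_j$.
- For trees, the coefficients are the gaps between consecutive edge costs. The integer attached to a gap is the number of edges of $y$ above it, minus the same number for $y^\circ$.

Cap every coefficient at $6Kh$. The new excess is $c'\cdot(y-y^\circ)$ for a vector $c'$ with entries in $[0,6nKh]$. The two excesses coincide whenever either is less than $6Kh$.

Append $\sum_j\lfloor2nc_j'y_j/h\rfloor$ to the signature. Its summands are at most $12n^2K$. Using [2] or [3], list one arbitrary solution for each extended signature that occurs.

Let $x\in X'$ satisfy $\|u(x)\|^2\le K$, and let $y$ be the listed solution with its extended signature. Property (b) holds as before. Put $a=(m\cdot x-m\cdot y^\circ)/h$.

If $a<K$, then $c(x)-c(y^\circ)\le2Kh$. Since $|c'\cdot(y-x)|\le h/2$, the two excesses coincide at both $x$ and $y$. Thus $c(y)\le c(x)+h/2$, and (4.5) gives $m\cdot y\le m\cdot x+h$. This is (a).

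If $a\ge K$, the optimality of $y^\circ$ gives $\|u(y^\circ)\|^2\le a+K$. By Chebyshev's inequality,

$$\Pr(L_{y^\circ}>L_x)=\Pr\big((u(y^\circ)-u(x))\cdot\xi>a\big)\le\frac{2a+4K}{a^2}\le\frac6K\le\varepsilon .$$

Hence $F_{y^\circ}\le F_x+\varepsilon$.

Property (a) can therefore fail only for solutions that the list already covers. Lemma 4.3 uses (b) alone, so the proofs of Theorem 4.1 and Corollary 4.1 remain valid. □
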